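# The Optimal Regret of Perturbed Leaders in Non-Convex Online-Within-Online Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online-Within-Online (OWO) meta learning, tasks arrive in sequence, and so do the $m$ losses of each task. We study *perturbed leaders*, which minimize the past losses of a task plus a perturbation learned from earlier tasks. They include exponential weights with any initialization and step size, and Follow-The-Perturbed-Leader (FTPL) with any noise and regularizer. We determine their optimal task-averaged regret. For Lipschitz losses on the unit ball that each depend on $k$ directions, and task similarity $V\ge1$, it is of order $\min\{m,(mV\min\{V,\sqrt k\})^{1/2}\}$ as the number of tasks grows. The upper bound needs $m+1$ offline optimizations per task. The lower bound covers nonlinear, non-Gaussian and time-varying perturbations, even when tasks are drawn from a known distribution. Unrestricted learners attain $\tilde O(\sqrt m\min\{V,\sqrt k\})$. Thus perturbed leaders are optimal for $V\le\sqrt k$, and otherwise lose a polynomial factor that no amount of meta learning removes. We also construct a class of bounded losses that is learnable with regret $O(\sqrt{m\log m})$, but on which every perturbed leader has linear regret. Finally, every perturbed leader has linear regret for online principal component analysis in dimension $d>10m^2$. Hence no choice of noise removes the factor $d^{1/4}$ from the known FTPL bounds for that problem.

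## 1 Introduction

A meta-learner uses earlier tasks to prepare a learning algorithm for the next one. In the OWO framework it faces $T$ online tasks of $m$ rounds each, and is judged by its regret averaged over tasks (Denevi et al., 2019; Khodak et al., 2019).

For non-convex losses, Balcan et al. (2021) and Guan & Xiong (2024) learn the initialization and step size of Exponentially Weighted Aggregation (EWA). Their bounds have leading term $V\sqrt m$, where $V$ is small when the task optima are similar. Guan & Xiong close by asking for the meta learning of FTPL and for its optimal task-averaged regret.

This question tests the whole initialization-based approach, because EWA is FTPL with one particular noise. A meta-learner that may choose *any* random perturbation can therefore imitate every choice of initialization, step size and regularizer. For a very general family of convex problems, a well-chosen regularizer is optimal up to logarithms (Srebro et al., 2011). One might expect a well-chosen perturbation to do the same for non-convex problems.

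We show that it does not, and we compute the loss. Place a few disjoint bumps at random positions in high dimension. By concentration of measure, any perturbation treats them almost equally. A perturbed leader can ignore the bumps or follow one that is nearly in the lead, but it cannot hedge on one that lags. We then let only the lagging bumps improve on average.

Our four contributions are as follows. **(1)** We give a general lower bound for all meta-learned perturbations. **(2)** We match it for Lipschitz losses with a new meta-learner for FTPL, which determines the optimal regret of perturbed leaders up to universal constants. **(3)** We exhibit a learnable class of bounded losses that no perturbed leader learns. **(4)** We prove the same failure for online principal component analysis (PCA), and extend the lower bound to learners that select their perturbation during the task.

## 2 Related Work

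**Regret Bounds for OWO Meta Learning.** Khodak et al. (2019) and Denevi et al. (2019) treat convex losses. Balcan et al. (2021) treat piecewise Lipschitz losses. Guan & Xiong (2024) improve their dependence on $T$ and also consider bounded losses. Like these works, our algorithm runs an online method on within-task regret bounds.

**Regret Bounds for FTPL.** FTPL (Kalai & Vempala, 2005) was extended to non-convex Lipschitz losses by Agarwal et al. (2019) and Suggala & Netrapalli (2020). The latter obtain single-task regret $\mathrm{poly}(d)\sqrt m$, and Charikar et al. (2026) adapt the noise to curvature. Our within-task analysis combines the smoothing view of Abernethy et al. (2014), the random playout of Rakhlin et al. (2012), and Gaussian comparison. Our meta-update is a kernel gradient method for optimal transport (Genevay et al., 2016).

**Limitations of Perturbations.** Hofbauer & Sandholm (2002) show that some regularized choice rules have no exact representation by perturbations, which does not separate their regrets. Hazan & Koren (2016) bound the running time of oracle-based learners, and their result does not limit the regret of EWA. Negrea et al. (2027) show that i.i.d. Gaussian noise is suboptimal for certain matching problems, where a different covariance restores optimality. The factor $d^{1/4}$ is familiar from randomized smoothing (Duchi et al., 2012). We know of no earlier separation from the minimax regret that holds for all perturbations. Our use of concentration follows Milman's (1971) proof of Dvoretzky's theorem.

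## 3 Preliminary

We write $[m]=\{1,\dots,m\}$. The letters $c,C$ denote positive universal constants, $\asymp$ is equality up to such constants, and $g$ is a standard Gaussian vector in $\mathbb R^d$. Norms on $\mathbb R^d$ are Euclidean, and all random quantities are assumed measurable.

**Online-Within-Online Meta Learning.** In round $i$ of task $t$, the learner picks $\theta_{ti}\in\Theta$ and then observes the loss function $\ell_{ti}$. After the task, a minimizer $\theta_t^*$ of $\sum_i\ell_{ti}$ is revealed. The task-averaged regret is
$$\bar R_{T,m}=\frac1T\sum_{t=1}^T\sum_{i=1}^m\mathbb E\big[\ell_{ti}(\theta_{ti})-\ell_{ti}(\theta_t^*)\big].$$
Our upper bounds hold for every fixed sequence of tasks. Our lower bounds use an *environment*, that is, a distribution from which whole tasks are drawn independently.

**Definition 1 (Perturbed Leader).** *A perturbation is a function $P:\Theta\to\mathbb R\cup\{+\infty\}$ with finite infimum. A meta-learner is a perturbed leader if*
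$$\theta_{ti}\in\arg\min_{\theta\in\Theta}\ \sum_{j<i}\ell_{tj}(\theta)+P_{ti}(\theta),$$
*where the perturbation $P_{ti}$ is determined by tasks $1,\dots,t-1$ and internal randomness. Ties may be broken using anything observed so far.*

To recover EWA with initialization $\rho$ and step size $\lambda$, draw $\vartheta_1,\vartheta_2,\dots$ i.i.d. from $\rho$, and let $\Gamma_1<\Gamma_2<\cdots$ be an independent unit-rate Poisson process. Put $P(\theta)=\lambda^{-1}\inf\{\log\Gamma_n:\vartheta_n=\theta\}$. For bounded $L$, the minimizer of $L+P$ has law proportional to $e^{-\lambda L}\rho$ (Maddison et al., 2014). So Definition 1 covers the algorithms of Balcan et al. (2021) and Guan & Xiong (2024).

**Loss Functions and Task Similarity.** When $\Theta$ is the unit ball of $\mathbb R^d$, let $\mathcal L_k$ consist of the functions $\psi(U\theta)$, where $\psi$ is 1-Lipschitz and $U$ is an orthogonal projection of rank at most $k$. Both may change every round. The class $\mathcal L_1$ contains the single-neuron losses, and $\mathcal L_d$ contains all 1-Lipschitz losses.

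Let $\mu$ be the empirical distribution of $\theta_1^*,\dots,\theta_T^*$, with covariance $\Sigma$. We measure task similarity by Fernique's functional (see Liu, 2025),
$$W(\mu)=\max\mathbb E\langle g,X\rangle,$$
where the maximum is over couplings of $g$ with $X\sim\mu$. If the optima lie in an $s$-dimensional subspace, then both $W(\mu)$ and $\operatorname{tr}\Sigma^{1/2}$ are at most $\sqrt s$.

## 4 Regret Bounds for Meta-Learned Perturbed Leaders

We first give a framework that reduces lower bounds to a property of a single deterministic perturbation. Call $b_1,\dots,b_N:\Theta\to[0,1]$, with $N\ge2$, a *family of bumps* if each attains the value 1 and at most one is nonzero at any point. A point where some $b_j$ equals 1 is a *peak*. Define
$$\operatorname{osc}(P)=\max_j\sup_\Theta(b_j-P)-\min_j\sup_\Theta(b_j-P).$$

**Definition 2 (Flatness).** *A random family of bumps is $\epsilon$-flat if $\mathbb E\operatorname{osc}(P)\le\epsilon$ for every deterministic perturbation $P$.*

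Small oscillation keeps a perturbed leader away from the lagging bumps.

**Proposition 1.** *Let $a_1,\dots,a_N\ge0$ and $a^*=\max_ja_j>0$. If $\theta$ maximizes $\sum_ja_jb_j-P$, then*
$$\sum_j(a^*-a_j)\,b_j(\theta)\le a^*\operatorname{osc}(P/a^*).$$

**Theorem 1.** *Given an $\epsilon$-flat family of $N$ bumps and $m\ge1$, there is an environment in which every perturbed leader has expected regret at least*
$$c\min\Big\{m,\sqrt{m\log N/\epsilon}\Big\}$$
*on each task. Its losses have the form $\sum_jz_jb_j$ with $|z_j|\le1$, and its revealed optima are peaks.*

The minimax regret for $N$ experts is of order $\sqrt{m\log N}$, so flatness costs a factor $\epsilon^{-1/2}$. Sections 4.1 and 4.2 construct two flat families, and Table 1 summarizes the outcome.

**Table 1:** Task-averaged regret as $T\to\infty$, omitting the trivial cap of order $m$. Each earlier work has its own definition of $V$, and $\beta$ is the dispersion exponent.

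| Result | Learner | Losses | Regret |
|---|---|---|---|
| Balcan et al. (2021); Guan & Xiong (2024) | EWA | Piecewise Lipschitz | $O(V\sqrt m)+\tilde O(m^{1-\beta})$ |
| Guan & Xiong (2024) | EWA | Bounded | $O(V\sqrt m)$ |
| Theorem 2 | Best perturbed leader | $\mathcal L_k$ | $\asymp(mV\min\{V,\sqrt k\})^{1/2}$ |
| Theorem 2, Proposition 5 | Unrestricted | $\mathcal L_k$ | $\tilde O(\sqrt m\min\{V,\sqrt k\})$ |
| Theorem 3 | Best perturbed leader | $\mathcal A_K$ | $\asymp\sqrt{m\log\lvert\Theta\rvert}$ |
| Theorem 3 | Unrestricted | $\mathcal A_K$ | $O(\sqrt{m\log m})$ |

### 4.1 Regret Bounds for Non-Convex Lipschitz Functions

In this section $\Theta$ is the unit ball of $\mathbb R^d$. Randomly rotated spherical caps form a flat family.

**Proposition 2.** *For $1\le k\le s\le d$, there is a $C\sqrt{k/s}$-flat family with $\log N\ge k/8$. Its peaks lie in a fixed $s$-dimensional subspace, and $\frac18\sum_jz_jb_j\in\mathcal L_k$ whenever $|z_j|\le1$.*

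For the matching upper bound, we fix Gaussian noise and meta-learn a regularizer $h$. After each task, Algorithm 1 subtracts a kernel function centered at the task optimum. It adds one centered at an action drawn before any loss was seen.

**Algorithm 1** Non-convex OWO meta learning of FTPL.

> **Input:** step size $v\in(0,1]$. Set $h_1=0$, $\eta=T^{-1/4}$ and $\kappa=\sqrt{2\pi}$.
>
> **For** each task $t\in[T]$:
> 1. For $i=0,1,\dots,m$, draw a fresh $g$ and compute
> $$\theta_{ti}\in\arg\min_{\theta\in\Theta}\sum_{1\le j<i}\ell_{tj}(\theta)+v\kappa\big(\sqrt m\,h_t(\theta)-\sqrt{m-i}\,\langle g,\theta\rangle\big).$$
> For $i\ge1$, play $\theta_{ti}$ and observe $\ell_{ti}$.
> 2. Update $h_{t+1}=h_t-\eta\big(e^{\langle\theta_t^*,\cdot\rangle}-e^{\langle\theta_{t0},\cdot\rangle}\big)$.

The regret on task $t$ is controlled by a convex functional of the regularizer,
$$f_t(h)=h(\theta_t^*)+\mathbb E\max_{\theta\in\Theta}\big(\langle g,\theta\rangle-h(\theta)\big).$$

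**Proposition 3.** *Let the losses belong to $\mathcal L_k$. Given $h_t$, the expected regret of Algorithm 1 on task $t$ is at most*
$$\sqrt{2\pi m}\Big(vf_t(h_t)+\frac{2\sqrt k}{v}\mathbf 1\{v<1\}\Big).$$

**Proposition 4.** *There are numbers $\delta_d(T)$, tending to zero as $T\to\infty$, such that for every sequence of tasks*
$$\frac1T\sum_{t=1}^T\mathbb Ef_t(h_t)\le\min\Big\{W(\mu)+\delta_d(T),\ \operatorname{tr}\Sigma^{1/2}+\frac{d+4}{T^{1/4}}\Big\}.$$

Combining these propositions with Theorem 1 gives our main result.

**Theorem 2.** *Let $1\le k\le d$, $1\le V\le\sqrt d$, $m\ge1$, and*
$$\Psi=\min\Big\{m,\ \sqrt{mV\min\{V,\sqrt k\}}\Big\}.$$

*(a) There is an environment with losses in $\mathcal L_k$, in which $W(\mu)\le V$ and $\operatorname{tr}\Sigma^{1/2}\le V$ always hold, such that every perturbed leader has $\bar R_{T,m}\ge c\Psi$ for every $T$.*

*(b) On every sequence of tasks with losses in $\mathcal L_k$ and $W(\mu)\le V$, Algorithm 1 with $v=\min\{1,(2\sqrt k/V)^{1/2}\}$ has*
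$$\bar R_{T,m}\le8\Psi+\sqrt{2\pi m}\,\delta_d(T).$$
*If $\operatorname{tr}\Sigma^{1/2}\le V$, then $\delta_d(T)$ may be replaced by $(d+4)T^{-1/4}$.*

Other learners can do better without using earlier tasks at all.

**Proposition 5.** *For $m\ge2$, some single-task learner has expected regret at most $C\sqrt{m(k+\log m)}\log m$ on $\mathcal L_k$, in every dimension.*

**Remark 1.** **(1)** Step 1 in the proof of Theorem 1 applies to every learner, and gives regret $c\min\{m,\sqrt m\min\{V,\sqrt k\}\}$ here. So for $V\le\sqrt k$, and in particular for the class of all Lipschitz losses, Algorithm 1 is asymptotically optimal among all meta-learners up to a constant.

**(2)** For $V>\sqrt k$, the rate $k^{1/4}\sqrt{Vm}$ is the geometric mean of the similarity bound $V\sqrt m$ and the single-task rate $\sqrt{km}$. For single-neuron losses with optima in an $s$-dimensional subspace, it is $s^{1/4}\sqrt m$, whereas $\tilde O(\sqrt m)$ is attainable.

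**(3)** Let $V_r^2=\inf_\rho\frac1T\sum_t\log(1/\rho(\mathcal B(\theta_t^*,r)))$ be the similarity used for EWA, where $\mathcal B$ denotes a ball and $r=m^{-\beta}$. Draw $Y$ from $\rho$ conditioned on $\mathcal B(X,r)$. The bound $\mathbb E\langle g,Y\rangle\le\sqrt{2I(g;Y)}$ of Russo & Zou (2016) gives $W(\mu)\le\sqrt2V_r+r\sqrt d$. Hence, for Lipschitz losses and $m\ge d$, the limiting bound of Algorithm 1 with $v=1$ is at most a constant times that of EWA.

### 4.2 Regret Bounds for Non-Convex Non-Lipschitz Functions

For bounded losses the gap can be wider. Fix $K\ge1$, let $\mathbb F$ be the field with $2^{K+1}$ elements, and identify $[2^K]$ with a subset of $\mathbb F$. Give the $2^{K+1}-1$ dyadic intervals $I\subseteq[2^K]$ distinct labels $e_I\in\mathbb F$. Let $\Theta=([2^K]\times\mathbb F)\cup\{\bot\}$, and define *arcs*
$$S(I,p,q)=\{(x,\ e_Ix^2+px+q):x\in I\},\qquad p,q\in\mathbb F.$$
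Distinct arcs share at most two points. Let $\mathcal A_K$ consist of the losses $z\mathbf 1_S+z'\mathbf 1_{S'}$, with $S,S'$ disjoint arcs and $|z|,|z'|\le1$.

**Proposition 6.** *There is a random pair of disjoint arcs whose indicators form a $(12/K)$-flat family.*

**Theorem 3.** *For all $K,m\ge1$, the following hold.*

*(a) In some environment with losses in $\mathcal A_K$, every perturbed leader has $\bar R_{T,m}\ge c\min\{m,\sqrt{m\log|\Theta|}\}$ for every $T$.*

*(b) Some single-task learner has expected regret at most $\sqrt{2m\log(13m^2)}+8$ on $\mathcal A_K$.*

*(c) Take the disjoint union of these action spaces over $K$, extending each loss by zero. On the resulting class, (b) still holds, while for each $m$ some environment forces regret $cm$ on every perturbed leader.*

**Remark 2.** EWA with the uniform initialization has regret at most $\sqrt{2m\log|\Theta|}$ (Cesa-Bianchi & Lugosi, 2006). So on $\mathcal A_K$ the best meta-learned perturbation gains only a constant factor over uniform EWA. With Dirac comparators, the squared similarity $V^2$ in Theorem 3 of Guan & Xiong (2024) is the entropy of $\mu$, which is at most $\log|\Theta|$. Thus no perturbation improves their leading term $V\sqrt m$, even on a class where other learners do not need that term.

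## 5 Lower Bounds for Statistical Meta Learning

In statistical meta learning, one trains on tasks from an environment and is evaluated on a fresh task. Our lower bounds hold task by task, so they apply there for any amount of training. We add two results of this kind.

### 5.1 Lower Bounds for Online PCA

In online PCA, $\Theta$ is the unit sphere or ball, and the losses are $-\langle x,\theta\rangle^2$ with $\|x\|=1$. Matrix exponential weights have regret $O(\sqrt{m\log d})$ (Warmuth & Kuzmin, 2008). Hazan et al. (2010) asked for such regret without a full eigendecomposition, and FTPL is a natural candidate. With Gaussian noise it achieves $\tilde O(d^{1/4}\sqrt m)$ (Dwork et al., 2014; Kotłowski & Warmuth, 2015). Allen-Zhu & Li (2017) obtained logarithmic dependence on $d$ with a method that is not a perturbed leader.

**Theorem 4.** *Let $m$ be even and $d>10m^2$. There is an online PCA environment in which every perturbed leader has expected regret at least $m/8$ on each task.*

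Taking $m\asymp\sqrt d$ shows that any guarantee $\Lambda(d)\sqrt m$ for a perturbed leader has $\Lambda(d)\ge cd^{1/4}$.

### 5.2 Lower Bounds under Within-Task Selection

Call a meta-learner *$J$-selective* if in each round it has $J$ perturbations as in Definition 1, and chooses among them using the past losses of the current task. This covers tuning the step size on a grid and aggregating $J$ perturbed leaders.

**Theorem 5.** *Let $\Theta$ be the unit ball and $1\le k\le s\le d$. For all $m,J\ge1$, there is an environment with losses in $\mathcal L_k$ and optima in a fixed $s$-dimensional subspace in which every $J$-selective meta-learner has expected regret at least*
$$c\min\Big\{m,\ \sqrt{km}\Big(\frac{s}{k+\log J}\Big)^{1/4}\Big\}$$
*on each task.*

For $k\ll\min\{m,s\}$, regret $O(\sqrt{km})$ therefore requires $e^{\Omega(s)}$ perturbations.

## 6 Conclusion

We determined the optimal task-averaged regret of perturbed leaders, a family that includes meta-learned EWA and FTPL. They are optimal for the class of all Lipschitz losses, polynomially suboptimal for losses that depend on few directions, and unable to learn some learnable classes. Our optimality statements are worst-case over tasks with a given similarity. The choice $v<1$ uses knowledge of $V$ and $k$, and we give a rate in $T$ only for the covariance bound. It remains open whether perturbations built from the current task can attain $\tilde O(\sqrt{km})$ with polynomially many offline optimizations.

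# Appendix

## A Proofs of the Lower Bound Framework

**Proof of Proposition 1.** Put $M_j=\sup(a^*b_j-P)$, so that $\max_jM_j-\min_jM_j=a^*\operatorname{osc}(P/a^*)$. Choose $l$ with $a_l=a^*$. If all bumps vanish at $\theta$, there is nothing to prove. Otherwise exactly one $j$ has $b_j(\theta)>0$, and
$$M_j-(a^*-a_j)b_j(\theta)\ \ge\ a_jb_j(\theta)-P(\theta)\ =\ \sup\Big(\sum_ia_ib_i-P\Big)\ \ge\ M_l.$$
The last inequality uses $a_ib_i\ge0$. Rearranging proves the claim. □

**Proof of Theorem 1.** Set
$$\gamma=\min\Big\{\frac12,\sqrt{\frac{\log N}{1000\,\epsilon m}}\Big\}.$$
It suffices to force expected regret $c\gamma m$ on each task. Every task draws its own family of bumps. We describe gains, and take each loss to be $-\frac12$ times the gain.

*Step 1: the easy cases.* Let the gain in each round be $\sum_j\xi_jb_j$, with fresh independent fair bits $\xi_j$. Any learner gains at most $m/2$ in expectation. The best peak is optimal, and gains the maximum of $N$ independent $\mathrm{Bin}(m,1/2)$ variables. By Sudakov minoration for Bernoulli processes (Talagrand, 2014, Ch. 5), this maximum has mean at least $m/2+c\min\{m,\sqrt{m\log N}\}$.

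This proves the theorem if $\epsilon>10^{-4}$ or $\gamma m<30$. Assume from now on that neither holds, and put
$$A=\lceil100\,\epsilon\gamma m\rceil\le1+0.01\gamma m<m.$$

*Step 2: a Markov chain.* Define a chain on $\{0,\dots,A\}$. At either endpoint it moves inward with probability $\gamma$, and otherwise stays. Elsewhere it moves up with probability $(1-\gamma)/2$, and otherwise moves down.

Its expected increment is $\gamma$ at 0 and $-\gamma$ at all other states. The stationary law $\nu$ has zero mean increment, so $\nu(0)=1/2$. Detailed balance gives
$$\nu(A)=\frac12\Big(\frac{1-\gamma}{1+\gamma}\Big)^{A-1}\ge\frac12e^{-2.2\gamma(A-1)}\ge\frac12N^{-0.22},$$
because $\gamma\le1/2$ and $\gamma(A-1)\le100\,\epsilon\gamma^2m\le0.1\log N$.

Let $X_1(\cdot),\dots,X_N(\cdot)$ be independent stationary copies, independent of the bumps. Since $N\ge2$, for each $n$ we have
$$\Pr\big(\max_jX_j(n)<A\big)\le\exp(-N^{0.78}/2)\le0.43.\tag{1}$$

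*Step 3: the environment.* Let the cumulative gain after $i$ rounds be $\sum_ja_j(i)b_j$, where
$$a_j(i)=\frac iAX_j(0)\quad(0\le i\le A),\qquad a_j(A+n)=\gamma n+X_j(n)\quad(n\ge0).$$
These coefficients are nonnegative and change by at most 2 per round. So the losses have the required form, and some peak is optimal. Its total gain is at least $\gamma(m-A)$.

*Step 4: the gain of the learner.* The learner gains at most $A$ in the first $A$ rounds. Consider round $A+n+1$, with perturbation $P$ and action $\theta$, and write $a=a(A+n)$. The action maximizes $\sum_ja_jb_j-2P$, and the pair $(a,P)$ is independent of the bumps. Condition on this pair and apply Proposition 1 and flatness; the case $a^*=0$ is trivial. This yields
$$\mathbb E\sum_j(a^*-a_j)b_j(\theta)\le\epsilon\,\mathbb Ea^*.\tag{2}$$
This is the only place where the form of the learner is used. The right side is at most $\epsilon(\gamma m+A)\le A/50$.

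Given the bumps, the past and the learner's randomness, the next increment of $a_j$ has mean $2\gamma\mathbf 1\{X_j(n)=0\}$. If $\max_lX_l(n)=A$, each $j$ with $X_j(n)=0$ has $a^*-a_j=A$. Otherwise we use $\sum_jb_j\le1$. By (1) and (2), the expected gain in this round is
$$2\gamma\,\mathbb E\sum_{j:X_j(n)=0}b_j(\theta)\le2\gamma(0.02+0.43)=0.9\gamma.$$
The regret in gains is therefore at least
$$0.1\gamma(m-A)-A\ \ge\ 0.1\gamma m-1.05(1+0.01\gamma m)\ \ge\ 0.05\gamma m,$$
using $\gamma m\ge30$. The regret in losses is half of this. □

## B Proofs of the Regret Bounds for Lipschitz Functions

We use two classical facts.

**Lemma B.1** (Lévy; Vershynin, 2018, Thm 5.1.4). *If $u$ is uniform on $S^{s-1}$ and $M$ is $L$-Lipschitz, then $\Pr(|M(u)-\mathbb EM(u)|>y)\le2e^{-csy^2/L^2}$. Consequently the largest of $n$ such deviations, however dependent, has mean at most $CL\sqrt{\log(2n)/s}$.*

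**Lemma B.2** (Sudakov–Fernique; Adler & Taylor, 2007, Thm 2.2.3). *Let $X,Y$ be continuous Gaussian processes on a compact set, with the same mean function. If $\mathbb E(X_\theta-X_{\theta'})^2\le\mathbb E(Y_\theta-Y_{\theta'})^2$ for all $\theta,\theta'$, then $\mathbb E\max X\le\mathbb E\max Y$.*

**Proof of Proposition 2.** Take a maximal set of unit vectors in $\mathbb R^k$ with pairwise inner products at most $1/2$. The caps $\{y:\langle x,y\rangle>1/2\}$ around its members cover the sphere, and each has measure at most $e^{-k/8}$ (Ball, 1997, Lemma 2.2). So we may select $N=\lceil e^{k/8}\rceil\ge2$ members.

View $\mathbb R^k\subseteq\mathbb R^s\subseteq\mathbb R^d$. Apply a uniformly random orthogonal map of $\mathbb R^s$ to the selected vectors, obtaining $u_1,\dots,u_N$. Define
$$b_j(\theta)=\big(8\langle u_j,\theta\rangle-7\big)_+.$$
For $j\ne l$ we have $\|u_j+u_l\|\le\sqrt3<7/4$, so at most one bump is nonzero at any point of $\Theta$. The peaks are the $u_j$.

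On the convex set $\Theta$, the function $\frac18\sum_jz_jb_j$ is continuous and piecewise linear, with gradients of norm at most 1. It depends only on the projection of $\theta$ onto the span of the $u_j$. Hence it belongs to $\mathcal L_k$.

For any perturbation $P$, the function
$$M(u)=\sup_{\theta\in\Theta}\big[(8\langle u,\theta\rangle-7)_+-P(\theta)\big]$$
is finite and is a supremum of 8-Lipschitz functions of $u$. It is therefore 8-Lipschitz, however irregular $P$ is. Each $u_j$ is uniform on $S^{s-1}$, so Lemma B.1 gives $\mathbb E\operatorname{osc}(P)\le C\sqrt{k/s}$. □

**Proof of Proposition 3.** Drop the index $t$. Put $L_i=\sum_{j\le i}\ell_j$, $\sigma_i=v\kappa\sqrt{m-i}$, and
$$\Phi_i(L)=\mathbb E\max_{\theta\in\Theta}\big[\sigma_i\langle g,\theta\rangle-v\kappa\sqrt m\,h(\theta)-L(\theta)\big].$$
Fix $i$, and write $L=L_{i-1}$ and $\ell=\ell_i=\psi(U\cdot)$. Evaluating the maximum in $\Phi_i(L-\ell)$ at $\theta_i$ shows that $\mathbb E\ell(\theta_i)\le\Phi_i(L-\ell)-\Phi_i(L)$.

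The function $D(y)=\frac12[\Phi_i(L+y\ell)+\Phi_i(L-y\ell)]-\Phi_i(L)$ is convex and vanishes at 0. A standard normal $\xi$ has $\mathbb E\kappa|\xi|=2$, so $2D(1)\le D(2)\le\mathbb ED(\kappa|\xi|)$. Therefore
$$\mathbb E\ell(\theta_i)+\Phi_i(L_i)\le\Phi_i(L)+2D(1)\le\mathbb E\Phi_i(L-\kappa\xi\ell)\le\mathbb E\Phi_i\big(L-\kappa\langle Ug',\cdot\rangle\big),\tag{3}$$
where $g'$ is an independent copy of $g$. The last step is Lemma B.2, conditionally on $g$, since $|\ell(\theta)-\ell(\theta')|\le\|U(\theta-\theta')\|$.

If $v=1$, apply that step with the identity in place of $U$. As $\sigma_i^2+\kappa^2=\sigma_{i-1}^2$, the right side of (3) equals $\Phi_{i-1}(L_{i-1})$.

If $v<1$, note that $\sigma_ig+\kappa Ug'$ has the law of $\sigma_ig+\Delta_iUg$, where $\Delta_i=\sqrt{\sigma_i^2+\kappa^2}-\sigma_i$. Also $\mathbb E\|Ug\|\le\sqrt k$, and $\Phi_i\le\Phi_{i-1}$ by Jensen's inequality. So the right side of (3) is at most $\Phi_{i-1}(L_{i-1})+\Delta_i\sqrt k$, and
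$$\sum_{i=1}^m\Delta_i\le\kappa+\sum_{j=1}^{m-1}\frac{\kappa}{2v\sqrt j}\le\frac{2\kappa\sqrt m}{v}.$$

In both cases, sum (3) over $i$ and use $\Phi_0(0)-\Phi_m(L_m)\le v\kappa\sqrt m\,f(h)+L_m(\theta^*)$. □

**Proof of Proposition 4.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $e^{\langle\theta,\theta'\rangle}$ on $\Theta$. The point $\theta_{t0}$ maximizes $\langle g,\cdot\rangle-h_t$. Hence $e^{\langle\theta_t^*,\cdot\rangle}-e^{\langle\theta_{t0},\cdot\rangle}$ is an unbiased subgradient of $f_t$ at $h_t$, with squared $\mathcal H$-norm at most $2e$. The online gradient descent bound (Zinkevich, 2003) gives, for every $h\in\mathcal H$,
$$\frac1T\sum_t\mathbb Ef_t(h_t)\le F(\mu,h)+\frac{\|h\|_{\mathcal H}^2}{2\eta T}+e\eta,\tag{4}$$
where $F(\mu,h)=\int h\,d\mu+\mathbb E\max_\Theta(\langle g,\cdot\rangle-h)$.

Kantorovich duality (Villani, 2009, Thm 5.10) states that $W(\mu)=\inf_hF(\mu,h)$ over continuous $h$. The space $\mathcal H$ contains the polynomials, so the infimum may be taken over $\mathcal H$.

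Both $F(\cdot,h)$ and $W$ are weakly continuous on the compact set of distributions on $\Theta$. For $W$, this holds because it is $\sqrt d$-Lipschitz in the quadratic Wasserstein distance. For any $\delta>0$, finitely many of the open sets $\{\mu:F(\mu,h)<W(\mu)+\delta\}$ thus cover all distributions. Since $\eta\to0$ and $\eta T\to\infty$, (4) proves the first bound.

For the second, let $\bar\theta$ be the mean of $\mu$, and put
$$Q=(\Sigma^{1/2}+\eta I)^{-1},\qquad h(\theta)=\tfrac12\theta^\top Q\theta-\bar\theta^\top Q\theta.$$
Maximizing over $\mathbb R^d$ instead of $\Theta$ gives
$$F(\mu,h)\le\tfrac12\operatorname{tr}(Q\Sigma)+\tfrac12\operatorname{tr}Q^{-1}\le\operatorname{tr}\Sigma^{1/2}+\eta d/2.$$
Moreover $\|h\|_{\mathcal H}^2=\frac12\|Q\|_F^2+\|Q\bar\theta\|^2\le(d/2+1)\eta^{-2}$. As $T=\eta^{-4}$, the error terms in (4) total at most $(3d/4+1/2+e)\eta\le(d+4)\eta$. □

**Proof of Theorem 2.** (a) Let $s=\lfloor V^2\rfloor\ge V^2/2$ and $k'=\min\{k,s\}$. Apply Theorem 1 to the family of Proposition 2 with parameters $(k',s)$, and divide the losses by 8. The class of perturbed leaders is invariant under this rescaling. The optima lie in $\mathbb R^s$, so both similarities are at most $\sqrt s\le V$. Finally,
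$$\log N/\epsilon\ge c\sqrt{k's}\ge\tfrac c2V\min\{V,\sqrt k\}.$$

(b) Combine Propositions 3 and 4. If $V\le2\sqrt k$, the leading term is $\kappa\sqrt m\,V$. Otherwise it is $2\kappa(2mV\sqrt k)^{1/2}$. Each is at most $8(mV\min\{V,\sqrt k\})^{1/2}$. In addition, the regret of any learner is at most $2m$. □

**Proof of Proposition 5.** Normalize $\ell(0)=0$, so that $\mathcal L_k$ is a compact class of $[-1,1]$-valued functions. Rakhlin et al. (2015) bound the minimax regret by
$$C\inf_{\alpha>0}\Big\{m\alpha+\sqrt m\int_\alpha^1\sqrt{\log\mathcal N(\delta)}\,d\delta\Big\},$$
where $\mathcal N(\delta)$ is the sequential covering number. This number is at most the size of any family of rules $(\ell_1,\dots,\ell_i)\mapsto\hat\theta_i$ with the following property: for each $\theta$ and each loss sequence, some rule has $|\ell_i(\hat\theta_i)-\ell_i(\theta)|\le\delta$ for all $i$.

We build such rules by a perceptron argument. For each projection $U$, fix a $\frac12$-net of the unit sphere of its range, with at most $5^k$ points. Start from $\hat\theta=0$.

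In round $i$, as long as $\|U_i(\theta-\hat\theta)\|>\delta$, choose a net point $x$ with $\langle x,\theta-\hat\theta\rangle\ge\delta/2$. Add $\delta x/2$ to $\hat\theta$ and project onto $\Theta$. Each step lowers $\|\theta-\hat\theta\|^2$ by at least $\delta^2/4$, so there are at most $4/\delta^2$ steps in total.A rule is specified by the round and the net index of each step. Thus $\mathcal N(\delta)\le(m5^k+1)^{4/\delta^2}$, and we take $\alpha=1/m$. □

## C Proofs of the Regret Bounds for Non-Lipschitz Functions

**Proof of Proposition 6.** Let $I_0=[2^K]$, and let $I_{n+1}$ be a uniformly chosen half of $I_n$. Take $I=I_n$ with $n$ uniform in $\{0,\dots,K-1\}$. Independently take $p,q$ uniform in $\mathbb F$. The arcs $S=S(I,p,q)$ and $S'=S(I,p,q+1)$ are disjoint and, given $I$, identically distributed.

Fix $Z\subseteq\Theta$ and put $\lambda_I=|Z\cap(I\times\mathbb F)|/|\mathbb F|$. Given $I$, the points of $S$ are pairwise independent, each uniform in its column. So $|S\cap Z|$ has mean $\lambda_I$ and variance at most $\lambda_I$. By the inequalities of Markov and Chebyshev, $S$ meets $Z$ with probability at most $\lambda_I$ and misses it with probability at most $1/\lambda_I$. Hence
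$$\Pr(\text{exactly one of }S,S'\text{ meets }Z\mid I)\le2\min\{\lambda_I,1/\lambda_I\}.$$

We have $\mathbb E[\lambda_{I_{n+1}}\mid I_n]=\lambda_{I_n}/2$. The concave function $\varphi(\lambda)=\lambda/(1+\lambda)$ takes values in $[0,1]$ and satisfies
$$\varphi(\lambda)-\varphi(\lambda/2)=\frac{\lambda}{(1+\lambda)(2+\lambda)}\ge\frac16\min\{\lambda,1/\lambda\}.$$
Jensen's inequality and telescoping give $\sum_{n<K}\mathbb E\min\{\lambda_{I_n},1/\lambda_{I_n}\}\le6$. So exactly one arc meets $Z$ with probability at most $12/K$.

Now let $P$ be a perturbation, shifted so that $\inf P=0$. Then
$$\sup(\mathbf 1_S-P)=(1-\min_SP)_+=\int_0^1\mathbf 1\big\{S\text{ meets }\{P\le y\}\big\}\,dy.$$
Applying the previous bound to each $Z=\{P\le y\}$ yields $\mathbb E\operatorname{osc}(P)\le12/K$. □

**Proof of Theorem 3.** Part (a) follows from Theorem 1 and Proposition 6, since $\log|\Theta|\asymp K$.

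For (b), fix a representation of each loss by two arcs, and list these $2m$ arcs in order of appearance. For a comparator $\theta$, consider the following strategy. If no listed arc contains $\theta$, always play $\bot$. Otherwise let $S$ be the first one that does, and play $\bot$ up to and including the round in which $S$ appears. Afterwards:

- If $|S|\le m$, play $\theta$.
- If $|S|>m$, play uniformly on $S$ up to and including the first round in which a different arc $S'\ni\theta$ appears, if there is one. Then play $\theta$.

Compared with $\theta$, the two rounds in which $S$ and $S'$ first appear cost at most 2 each. In any other round of uniform play, each arc either equals $S$, or misses $\theta$ and meets $S$ in at most two points. Such a round costs at most $4/m$. All remaining rounds cost nothing, so the total cost is at most 8.

The strategy can be run online from a short description. This is either the list position of $S$ with an index in $[m]$, or that position alone, or the positions of $S$ and $S'$ with an index into $S\cap S'$. Let a description play $\bot$ whenever it is invalid. Counting the constant strategy, there are at most $1+2m^2+2m+8m^2\le13m^2$ descriptions. EWA over them, with losses in $[-1,1]$, has regret at most $\sqrt{2m\log(13m^2)}$.

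For (c), distinct arcs in the union still share at most two points, so (b) is unchanged. The proof of Proposition 6 is unaffected by additional actions. Apply it with $K=m$, and then apply Theorem 1. □

## D Proofs of the Lower Bounds for Statistical Meta Learning

**Proof of Theorem 4.** Each task draws a uniformly random orthonormal pair $(u,u')$. For each $j\le m/2$, rounds $2j-1$ and $2j$ present the gains $\langle u,\cdot\rangle^2$ and $\langle u',\cdot\rangle^2$ in a fresh random order. Here losses are negative gains. The best action gains $m/2$, and any learner gains at most $1/2$ in expectation in an odd round.

Consider round $2j$, with perturbation $P$ and action $\theta$. By symmetry, suppose that $u$ came first. Let $\Pi$ project onto the plane of $u$ and $u'$, and define
$$M(w)=\sup_{\theta'\in\Theta}\big[j\langle w,\theta'\rangle^2-P(\theta')\big],\qquad w_\alpha=u\cos\alpha+u'\sin\alpha.$$
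The cumulative gain is $j\|\Pi\cdot\|^2-\langle u',\cdot\rangle^2$, which dominates $j\langle u,\cdot\rangle^2$. Since $\theta$ is a perturbed maximizer,
$$M(u)\le j\|\Pi\theta\|^2-P(\theta)-\langle u',\theta\rangle^2\le\max_\alpha M(w_\alpha)-\langle u',\theta\rangle^2.$$
The map $\alpha\mapsto M(w_\alpha)$ is Lipschitz and $\pi$-periodic. So the gain in this round satisfies
$$\langle u',\theta\rangle^2\le\frac12\int_0^\pi\Big|\frac d{d\alpha}M(w_\alpha)\Big|\,d\alpha.$$

The operator norm of $ww^\top-w'w'^\top$ is the sine of the angle between the unit vectors $w$ and $w'$. Hence $M$ is $j$-Lipschitz in geodesic distance. For each $\alpha$, the point $w_\alpha$ and its velocity form a uniform orthonormal pair, independent of $P$. The integrand therefore has mean at most $j/\sqrt{d-1}$.

As $j\le m/2$ and $d-1\ge\pi^2m^2$, the expected gain in an even round is at most $1/4$. The total is at most $3m/8$, and the regret is at least $m/8$. □

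**Proof of Theorem 5.** Use the bumps of Proposition 2. For deterministic perturbations $P_1,\dots,P_J$, Lemma B.1 applied to $NJ$ deviations gives
$$\mathbb E\max_{r\le J}\operatorname{osc}(P_r)\le\epsilon:=C\sqrt{(k+\log J)/s}.$$
Proposition 1 holds for whichever perturbation is selected, and the list of $J$ perturbations is independent of the current task. Thus (2) holds with this $\epsilon$. The rest of the proof of Theorem 1 applies unchanged, and $\log N\ge k/8$ gives the bound. □
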